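# Short proofs of the Luo–Wu theorems on G-preinvex and semistrictly G-preinvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Wu proved three theorems that relate G-preinvexity to semistrict G-preinvexity, under Condition C, through an inequality at one intermediate point. Short, self-contained proofs of all three are given here. They use one function of a real variable and need no iteration and no external criterion for preinvexity. In the third theorem, still under Condition C, the endpoint assumption is shown to be redundant, the intermediate point may vary with the pair of points, and lower semicontinuity may replace continuity.

*MSC:* 90C26; 26B25

*Keywords:* G-preinvex functions; Semistrictly G-preinvex functions; Condition C; Lower semicontinuity

## 1. Introduction

Generalized convexity is defined by inequalities along whole segments, so it is useful to know when one point of each segment is enough. For the preinvex functions of Weir and Mond [10], criteria of this kind were found by Yang and Li [11]. Antczak [1] introduced G-preinvex functions, and Luo and Wu [6] introduced their semistrict counterpart and proved three theorems connecting the two classes. Their proof of the first theorem uses two recursively defined sequences and four cases. The second proof reuses one of these sequences, and the third rests on Theorem 10 of [1]. The study of these classes was continued in [5,8,9].

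This note proves each of the three theorems in one paragraph, after a short lemma. The first becomes a standard property of convex functions on $[0,1]$. For the second, we show that a segment contains at most one point where the required inequality could fail, and we choose two points that avoid it. For the third, the difficulty is that the hypothesis says nothing about horizontal chords. We tilt the comparison line slightly, so that no horizontal chord occurs.

Several ingredients are known. Zălinescu [13] observed that G-preinvexity of $f$ is just preinvexity of $G\circ f$. The identity in Lemma 1(a) is used in [12] (see [13] for a criticism of its derivation there), and instances of it are computed in [6]. The comparison of two exceptional points follows Karamardian's argument for quasiconvexity [3]. Passing to a maximal interval on which a graph lies above a line is the classical method of [2, Theorem 88], and Leonetti [4] gives a lower semicontinuous version of that theorem. Both of these results assume an inequality for every chord, horizontal ones included. None of the cited results is assumed in the proofs below.

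Section 2 fixes the notation, Section 3 states the theorems, and Section 4 sums up. All proofs are in the Appendix.

## 2. Preliminaries

Fix a set $K\subseteq\mathbb R^n$ and a map $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$.

**Definition 1** ([10]). The set $K$ is *invex* with respect to $\eta$ if $y+\lambda\eta(x,y)\in K$ whenever $x,y\in K$ and $\lambda\in[0,1]$.

**Condition C** ([7]). For all $x,y\in K$ and $\lambda\in[0,1]$,

$$\eta(y,\,y+\lambda\eta(x,y))=-\lambda\eta(x,y), \tag{C1}$$

$$\eta(x,\,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y). \tag{C2}$$

Let $K$ be invex, let $f:K\to\mathbb R$, and let $G:f(K)\to\mathbb R$ be continuous and strictly increasing. Put $g=G\circ f$. Then $f(x)\ne f(y)$ if and only if $g(x)\ne g(y)$.

**Definition 2** ([1,6]). The function $f$ is *G-preinvex* on $K$ if

$$g(y+\lambda\eta(x,y))\le\lambda g(x)+(1-\lambda)g(y) \tag{1}$$

for all $x,y\in K$ and $\lambda\in[0,1]$. It is *semistrictly G-preinvex* on $K$ if (1) holds strictly whenever $f(x)\neq f(y)$ and $\lambda\in(0,1)$.

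In [1,6], these inequalities are written with $G^{-1}$ applied to both sides. The two forms are equivalent whenever the right-hand side of (1) lies in the domain of $G^{-1}$. The remark ending the Appendix shows that this causes no loss in the theorems.

**Condition S.** For each pair $x,y\in K$ with $f(x)\ne f(y)$ there is an $\alpha\in(0,1)$, which may depend on the pair, such that

$$g(y+\alpha\eta(x,y))<\alpha g(x)+(1-\alpha)g(y). \tag{2}$$

**Example 1.** Take $K=\mathbb R$, $\eta(x,y)=x-y$ and $G(t)=t$. The familiar function with $f(0)=1$ and $f(x)=0$ for $x\ne0$ is upper semicontinuous and semistrictly G-preinvex, but not G-preinvex. Nevertheless, every pair $x,y$ satisfies (1) for some $\lambda\in(0,1)$.

## 3. Main results

Throughout this section and the Appendix:

(i) $K$ is invex with respect to $\eta$, and $\eta$ satisfies Condition C;

(ii) $f$, $G$ and $g$ are as in Section 2, and all notions refer to this $G$ and this $\eta$.

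**Theorem 1.** *A G-preinvex function on $K$ that satisfies Condition S is semistrictly G-preinvex on $K$.*

**Theorem 2.** *Let $f$ be semistrictly G-preinvex on $K$. Suppose that, for one fixed $\alpha\in(0,1)$, inequality (1) holds with $\lambda=\alpha$ for all $x,y\in K$. Then $f$ is G-preinvex on $K$.*

**Theorem 3.** *A continuous function on $K$ that satisfies Condition S is both G-preinvex and semistrictly G-preinvex on $K$.*

These statements contain Theorems 1–3 of [6]. There, Theorems 1 and 3 require the same $\alpha$ for all pairs, and Theorem 3 also assumes that $f(y+\eta(x,y))\le f(x)$ for all $x,y\in K$. Luo and Wu note that lower semicontinuity suffices in their third theorem when $G(t)=t$. One more step gives this for every $G$ as in (ii).

**Theorem 4.** *Theorem 3 remains true with "lower semicontinuous" in place of "continuous".*

By Example 1, the number $\alpha$ in Theorem 2 cannot be allowed to depend on the pair, and upper semicontinuity is not enough in Theorem 4. The full texts of [5,8,9] were not available for comparison, so no priority is claimed for these relaxations of the hypotheses.

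## 4. Conclusions

Under Condition C, the three theorems of Luo and Wu follow from elementary properties of $G\circ f$ along a single segment. The same method shows that, under Condition C, a lower semicontinuous function is semistrictly G-preinvex exactly when it satisfies Condition S, and that it is then G-preinvex.

## Appendix. Proofs of theorems

Given $x,y\in K$ and $t\in[0,1]$, write

$$v=\eta(x,y),\qquad z_t=y+tv,\qquad \varphi(t)=g(z_t),\qquad \ell(t)=tg(x)+(1-t)g(y).$$

Thus $\varphi(0)=\ell(0)$, and (1) says that $\varphi(\lambda)\le\ell(\lambda)$.

**Lemma 1.** (a) *If $0\le s<t\le1$, then $\eta(z_t,z_s)=(t-s)v$. Hence, for $\lambda\in[0,1]$, inequality (1) for the pair $(z_t,z_s)$ reads*

$$\varphi(\lambda t+(1-\lambda)s)\le\lambda\varphi(t)+(1-\lambda)\varphi(s),$$

*and likewise for the strict inequality.*

(b) *Condition S implies $\varphi(1)\le\ell(1)$.*

**Proof.** (a) Put $\mu=1-s/t\in(0,1]$. By (C1), $\eta(y,z_t)=-tv$, so $z_s=z_t+\mu\eta(y,z_t)$. Now (C1) for the pair $(y,z_t)$ gives $\eta(z_t,z_s)=-\mu\eta(y,z_t)=(t-s)v$.

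(b) By (C2), $\eta(x,z_1)=0$. If $g(z_1)>g(x)$, then (2) for the pair $(x,z_1)$ gives $g(z_1)<\alpha g(x)+(1-\alpha)g(z_1)<g(z_1)$, which is absurd. □

**Proof of Theorem 1.** Let $f(x)\neq f(y)$. By Lemma 1(a), $\varphi-\ell$ is convex on $[0,1]$. It is nonpositive at $0$ and $1$, and by Condition S it is negative at some $\alpha\in(0,1)$. Every $\lambda\in(0,1)$ is a convex combination of $\alpha$ and an endpoint, with positive weight on $\alpha$. Hence $\varphi(\lambda)<\ell(\lambda)$. □

**Proof of Theorem 2.** Semistrict G-preinvexity implies Condition S, so $\varphi\le\ell$ at $0$ and $1$ by Lemma 1(b). It also gives $\varphi<\ell$ on $(0,1)$ when $g(x)\ne g(y)$. So assume that $g(x)=g(y)=c$. Then *$\varphi$ exceeds $c$ at no more than one point*. Indeed, suppose that $0<s<t<1$ and $\varphi(s),\varphi(t)>c$. By Lemma 1(a), semistrictness on $[0,t]$ gives $\varphi(s)<\varphi(t)$, whereas semistrictness on $[s,1]$ gives $\varphi(t)<\varphi(s)$. Now let $\lambda\in(0,1)$, and choose $\varepsilon>0$ so that $s=\lambda-\alpha\varepsilon$ and $t=\lambda+(1-\alpha)\varepsilon$ lie in $(0,1)$ and avoid the exceptional point, if there is one. Since $\lambda=\alpha t+(1-\alpha)s$, the hypothesis and Lemma 1(a) yield

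$$\varphi(\lambda)\le\alpha\varphi(t)+(1-\alpha)\varphi(s)\le c=\ell(\lambda).\qquad\square$$

**Proof of Theorem 3.** Suppose that $\varphi(\lambda)>\ell(\lambda)$ for some $x,y\in K$ and $\lambda\in[0,1]$. Choose $\varepsilon>0$ so that the affine function $L(t)=\ell(t)+\varepsilon t$ is *not constant* and still satisfies $\varphi(\lambda)>L(\lambda)$. By Lemma 1(b), $\varphi\le L$ at $0$ and $1$. Continuity therefore gives $a<\lambda<b$ in $[0,1]$ with

$$\varphi(a)=L(a),\qquad\varphi(b)=L(b),\qquad\varphi>L\ \text{ on }(a,b). \tag{3}$$

Since $L$ is not constant, $\varphi(a)\ne\varphi(b)$. Condition S for the pair $(z_b,z_a)$ and Lemma 1(a) give a point $u=\alpha b+(1-\alpha)a\in(a,b)$ with

$$\varphi(u)<\alpha\varphi(b)+(1-\alpha)\varphi(a)=L(u),$$

contrary to (3). Thus $f$ is G-preinvex, and by Theorem 1 it is also semistrictly G-preinvex. □

**Proof of Theorem 4.** Continuity was used above only to obtain (3), so we derive (3) again. As $G$ is continuous and increasing, $g$ and $\varphi$ are lower semicontinuous. Hence $\{t:\varphi(t)>L(t)\}$ is an open subset of $(0,1)$. Let $(a,b)$ be its component containing $\lambda$. Then $\varphi\le L$ at $a$ and $b$.

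Suppose that $\varphi(a)<L(a)$. Then there are $\delta>0$ and $r\in(a,b)$ with $\varphi>L\ge\varphi(a)+\delta$ on $(a,r]$. The function

$$q(t)=\frac{\varphi(t)-\varphi(a)}{t-a}$$

is positive and lower semicontinuous on $(a,r]$, and it tends to $+\infty$ as $t\downarrow a$. It therefore attains its minimum at some $t\in(a,r]$. Since $\varphi(t)\neq\varphi(a)$, Condition S and Lemma 1(a) give $u\in(a,t)$ with $q(u)<q(t)$, a contradiction. So $\varphi(a)=L(a)$. The same argument with $(\varphi(t)-\varphi(b))/(b-t)$, for $t$ to the left of $b$, gives $\varphi(b)=L(b)$. □

**Remark.** To write the conclusions with $G^{-1}$, as in [6], one needs its domain $g(K)$ to be an interval. In Theorems 1 and 2, the hypotheses written in that form already presuppose this. In Theorems 3 and 4, it follows from what has been proved. Indeed, $\varphi$ is convex and lower semicontinuous on $[0,1]$, hence continuous. If $g(x)<g(y)$, then $\varphi(0)=g(y)$ and $\varphi(1)\le g(x)$, so $[g(x),g(y)]\subseteq g(K)$.

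## References

[1] T. Antczak, G-pre-invex functions in mathematical programming, J. Comput. Appl. Math. 217 (2008) 212–226.

[2] G.H. Hardy, J.E. Littlewood, G. Pólya, Inequalities, second ed., Cambridge University Press, 1952.

[3] S. Karamardian, Strictly quasi-convex (concave) functions and duality in mathematical programming, J. Math. Anal. Appl. 20 (1967) 344–358.

[4] P. Leonetti, A characterization of convex functions, arXiv:1709.08611.

[5] T.Y. Li, G.H. Hu, On the strictly G-preinvex function, J. Inequal. Appl. 2014 (2014), Article 210.

[6] H.Z. Luo, H.X. Wu, On the relationships between G-preinvex functions and semistrictly G-preinvex functions, J. Comput. Appl. Math. 222 (2008) 372–380.

[7] S.R. Mohan, S.K. Neogy, On invex sets and preinvex functions, J. Math. Anal. Appl. 189 (1995) 901–908.

[8] Z.Y. Peng, Semistrict G-preinvexity and its application, J. Inequal. Appl. 2012 (2012), Article 198.

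[9] Z.Y. Peng, Z. Lin, X.B. Li, Semistrict G-preinvexity and optimality in nonlinear programming, Abstr. Appl. Anal. 2013 (2013), Article ID 103864.

[10] T. Weir, B. Mond, Pre-invex functions in multiple objective optimization, J. Math. Anal. Appl. 136 (1988) 29–38.

[11] X.M. Yang, D. Li, Semistrictly preinvex functions, J. Math. Anal. Appl. 258 (2001) 287–308.

[12] X.M. Yang, X.Q. Yang, K.L. Teo, Generalized invexity and generalized invariant monotonicity, J. Optim. Theory Appl. 117 (2003) 607–625.

[13] C. Zălinescu, A critical view on invexity, arXiv:1203.1152.
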